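# Generalization in offline RL: The amount of pessimism sets the rate of value distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic Q-values can select the right action in every training context and still be hard to generalize from. Weltevrede, Spaan and Böhmer (2026) argued, for infinitely wide networks, that this difficulty depends on the symmetry of the pessimism and not on its amount. We determine how it depends on both, for the best possible regression algorithm. Suppose the targets underestimate $Q^*$ by at most $\eta$ and favor an optimal action by a margin $\delta$, and put $K=\lfloor\eta/\delta\rfloor$. Suppose also that $Q^*$ is one of $e^d$ known functions, all invariant under a known group with $N$ orbits. Then the minimax error of fitting each action's values on $n$ contexts and acting greedily is
$$d^{\frac1{K+1}}\,\min(N,n)^{\frac K{K+1}}\big/\,n,$$
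up to a logarithm and constants depending on $\eta/\delta$ and the number of actions. When there are more orbits than contexts, error $\epsilon$ therefore takes about $d/\epsilon^{K+1}$ contexts. The lower bound holds for perfectly symmetric pessimism, and the upper bound for pessimism of any structure. Extracting the greedy actions before generalizing removes the dependence on $K$.

## 1 Introduction

Offline reinforcement learning (RL) methods deliberately underestimate the values of poorly covered actions (Kumar et al., 2020; Jin et al., 2021). In zero-shot policy transfer (ZSPT; Kirk et al., 2023), these values must then be extended to contexts that have no data. Weltevrede et al. (2026) isolated this second step. In their model, a network is regressed onto pessimistic targets whose greedy policy is already optimal in the training contexts, so any loss at test time is a failure of generalization. They concluded that symmetric pessimism is harmless in any amount, while mild non-symmetric pessimism can be harmful.

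That analysis concerns one algorithm and gives no sample complexity. It leaves open how many training contexts a given amount of pessimism costs, and whether better architectures, regularizers or data augmentation can avoid the cost.

We answer both questions for all learners that fit each action's values from that action's targets. These include the infinitely wide network. The ratio of pessimism to margin turns out to act like a dimension. With exact targets, error $\epsilon$ takes order $1/\epsilon$ contexts. With pessimism equal to the margin it takes $1/\epsilon^2$, and with ten times the margin it takes $1/\epsilon^{11}$. These exponents are exact. Symmetry improves the rate only when it reduces the number of orbits below the number of contexts.

The lower bound is not about fitting the targets accurately, since our learners may output any scores they like. It comes from cycles of instances whose correct rankings no real-valued score can reproduce. The matching upper bound uses a new regressor that combines $K+1$ upper envelopes of the targets, of geometrically growing complexity. We also show that the exponential cost survives when optimal actions are unique and have a large gap. It is caused by pessimism about the greedy action, and it disappears if actions are compared before anything is fitted.

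## 2 Background

We consider a contextual Markov decision process (CMDP) with state space $S$, which includes the context, and a finite action set $A$. For $Q:S\times A\to\mathbb R$, let $A^Q(s)=\arg\max_aQ(s,a)$. The optimal value function is $Q^*$, and $A_{opt}=A^{Q^*}$. The training states $\mathcal D_s=(s_1,\dots,s_n)$, one per training context, are drawn independently from a distribution $\rho$. So is the test state. We write $[m]=\{1,\dots,m\}$, and assume that all functions and orbits are measurable.

**Symmetry groups.** A known group $B$ acts on $S$ with $N\le\infty$ orbits, and may be used for data augmentation. The learner also knows a class $\mathcal Q\ni Q^*$ of $B$-invariant functions with $\ln|\mathcal Q|\le d$. Any further structure that has to be learned, such as invariance under an unknown larger group, is expressed through $\mathcal Q$.

**Pessimism.** We use the level of pessimism $\eta_{max}$ and the margin $\delta_Q$ of Weltevrede et al. (2026), written $\eta\ge0$ and $\delta>0$.

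**Definition 1 (Pessimistic targets).** *Targets $\hat Q$ are $(\eta,\delta)$-pessimistic if every $s\in\mathcal D_s$ satisfies*
$$Q^*(s,a)-\eta\le\hat Q(s,a)\le Q^*(s,a)\quad\text{for all }a\in A,\tag{1}$$
$$\hat Q(s,a)+\delta\le\max_{b\in A_{opt}(s)}\hat Q(s,b)\quad\text{for all }a\notin A_{opt}(s).\tag{2}$$
*They may depend on all of $\mathcal D_s$. They are symmetric if they are constant on the orbits of $B$.*

**Example.** The symmetric targets in the distillation experiment of Weltevrede et al. (2026) subtract $\eta$ from the suboptimal actions only. Their margin is thus at least $\eta$, however large $\eta$ is. A penalty based on coverage also lowers the optimal action, by an amount that varies between states. The ratio $\eta/\delta$ can then be large.

**Test error.** For learned values $q=(q_a)_{a\in A}$, let
$$\operatorname{err}(q)=\rho\{s:\ \text{some maximizer of }a\mapsto q_a(s)\text{ is not in }A_{opt}(s)\}.$$

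This quantity controls the optimality gap of the greedy policy. Suppose rewards lie in $[0,1]$, the discount is $\gamma$, and the normalized discounted state distribution of every optimal policy is at most $C_\rho\,\rho$. The greedy policy agrees with an optimal one outside the error set. The performance difference lemma (Kakade & Langford, 2002) then bounds its optimality gap by $C_\rho\operatorname{err}(q)/(1-\gamma)^2$.

Our lower bounds use one-step CMDPs. There, with uniform tie-breaking, the optimality gap is at least $\operatorname{err}(q)/|A|$ times the smallest action gap.

## 3 Theoretical analysis of the amount of pessimism

**Definition 2 (Value distillation).** *A value distillation algorithm is a family of arbitrary maps $L_a$, one per action, that outputs*
$$q_a=L_a\big(\mathcal D_s,\ \hat Q(s_1,a),\dots,\hat Q(s_n,a),\ \omega\big):S\to\mathbb R.$$
*Here $\omega$ is a shared random seed, independent of the data. We call $L_a$ the head of action $a$. The heads may depend on $\mathcal Q$, $B$, $\eta$ and $\delta$.*

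An infinitely wide multilayer perceptron trained with the squared loss has this form, because its neural tangent kernel is a scalar kernel times the identity on the outputs (Jacot et al., 2018). This remains true with data augmentation or a squared consistency loss on the outputs. The definition also covers a separate network of any width for each action, per-action tree ensembles, and methods designed for this problem.

### 3.1 The minimax rate

Throughout, let
$$K=\lfloor\eta/\delta\rfloor,\qquad M=\min(N,n),\qquad \mathcal R_k=\frac{d^{1/(k+1)}\,M^{k/(k+1)}}{n}.$$

**Theorem 1.** *Let $1\le d\le M$. There are constants $c,C>0$, depending only on $\eta/\delta$ and $|A|$, such that the following hold.*

*(a) For every class $\mathcal Q$, some value distillation algorithm satisfies*
$$\mathbb E\operatorname{err}(q)\le C\,\mathcal R_K$$
*for every $\rho$, every $Q^*\in\mathcal Q$ and all $(\eta,\delta)$-pessimistic targets, symmetric or not.*

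*(b) Let $K\ge1$, $|A|\ge4$ and $d\ge2\ln(12Kn)$. There are a class $\mathcal Q$ and a distribution $\rho$ such that every value distillation algorithm, even one that knows $\rho$, satisfies*
$$\mathbb E\operatorname{err}(q)\ge c\,(\ln n)^{-1/(K+1)}\,\mathcal R_K$$
*for some $Q^*\in\mathcal Q$ and some symmetric $(\eta,\delta)$-pessimistic targets.*

*Proof outline.* For (a), each head computes upper envelopes $U_0,\dots,U_K$ of its targets. It refines $U_{j+1}$ until no upper bound built from envelopes of level $j$ improves it much. Where an action is suboptimal, one such bound is the largest level-$j$ envelope of an optimal action, lowered by $\delta$. The head therefore respects that bound without having seen it. Each level yields one comparison with slack $\delta$, and $K+1$ comparisons absorb the uncertainty $\eta$.

For (b), the pessimism is a random table on a grid of dimension $K+1$. Restricting a table to a slice removes one coordinate. If the slice decides which action is optimal, the learner must score the restricted table, raised by $\delta$, above the original. After $K-1$ restrictions, one more instance closes these requirements into a cycle. The full proofs are in Appendices A.1 and A.2. ∎

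The theorem separates the roles of structure and amount. For $N\ge n$, the rate is $(d/n)^{1/(K+1)}$ and symmetry does not help. For $N<n$, the problem has effective dimension $d^{1/(K+1)}N^{K/(K+1)}$. As pessimism grows, this moves from the complexity $d$ of the true values to the size $N$ of a table over orbits. In neither regime does the symmetry of the targets themselves affect the rate.

Theorem 1 of Weltevrede et al. (2026) asserts that a margin independent of $\eta$ guarantees optimal test performance. Its proof bounds $\|\hat Q\|_\infty$ by $\|Q^*\|_\infty$. This does not follow from $\hat Q\le Q^*$, and it fails for large $\eta$. We do not use that result.

### 3.2 An exponential cost on problems with a clear optimal action

The exact exponent in Theorem 1(b) uses states with two optimal actions, and targets that depend on the sample. Neither is needed for the cost to be exponential.

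**Theorem 2.** *Let $|A|=3$, let $k\ge1$ be an integer with $2k\delta\le\eta$, put $m=\lceil(2n)^{1/k}\rceil$, and assume $N\ge m^k$. There are a distribution $\rho$ and a class with $|\mathcal Q|\le2km$ such that:*

1. *Every $Q\in\mathcal Q$ has a unique optimal action in every state, with action gap at least $\eta-(2k-1)\delta$.*
2. *Every value distillation algorithm has $\mathbb E\operatorname{err}(q)\ge1/(8km)$ for some $Q^*\in\mathcal Q$ and some symmetric $(\eta,\delta)$-pessimistic targets that are fixed before the sample is drawn.*

*Proof outline.* We start from a constant target and let it depend on one more coordinate at a time. After $k$ steps, its value at the test state is invisible in the data and can be lowered. We then remove the coordinates again and arrive at the same constant. Each of the $2k$ steps requires the score to increase strictly, which is impossible. The full proof is in Appendix A.3. ∎

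For example, take $k=\lfloor\eta/4\delta\rfloor$ and $n\le2^{k-1}$, so that $m=2$. There are at most $4k$ candidates for $Q^*$, and the action gap exceeds $\eta/2$. Yet every value distillation algorithm errs on a $1/(16k)$ fraction of the test states for one of them.

### 3.3 Which pessimism is costly

The next result shows that the amount that matters is the underestimation of the greedy value. It also shows that the exponent in Theorem 2 is nearly exact.

**Theorem 3.** *Let $1\le d\le M$.*

*(a) Suppose $|Q|\le V$ for all $Q\in\mathcal Q$. Replace the lower bound in (1) by $\max_a\hat Q(s,a)\ge\max_aQ^*(s,a)-\eta$, so that all other actions may be arbitrarily pessimistic. Then some value distillation algorithm has $\mathbb E\operatorname{err}(q)\le C\,\mathcal R_{K+1}$.*

*(b) Under Definition 1, if optimal actions are unique, some value distillation algorithm has $\mathbb E\operatorname{err}(q)\le C\,\mathcal R_{\lceil K/2\rceil}$.*

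*Here $C$ depends only on $\eta/\delta$, $|A|$ and, in (a), $V/\delta$.*

*Proof outline.* Part (a) uses one more upper envelope. Part (b) replaces half of the upper envelopes by lower ones. The full proof is in Appendix A.4. ∎

With unique optimal actions and $N=\infty$, the worst-case number of contexts thus lies between $\epsilon^{-\lfloor K/2\rfloor}$ and $\epsilon^{-\lceil K/2\rceil-1}$, ignoring constants and the factor $d$.

## 4 Consequences for policy extraction

The lower bounds apply to learners that generalize each action first and compare afterwards. Reversing this order removes the cost.

**Corollary 4.** *Let $1\le d\le M$. Replace each target by $\mathbf 1\{a\in\arg\max_b\hat Q(s,b)\}$ and apply the algorithm of Theorem 1(a). For all $\eta$ and $\delta$, the expected error is at most $C\sqrt{dM}/n$. If optimal actions are unique, it can be made at most $Cd/n$. Here $C$ depends only on $|A|$.*

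*Proof.* Use the class of functions $\mathbf 1\{a\in A^Q(s)\}$ with $Q\in\mathcal Q$, which have the same optimal actions. By (2), the new targets are $(1,1)$-pessimistic for this class. They are $(0,1)$-pessimistic if optimal actions are unique. ∎

The difference can be very large. In the example after Theorem 2, any two distinct optimal policies disagree on a set of mass at least $1/2$. Choosing a policy consistent with the greedy training actions therefore fails with probability at most $4k\,2^{-n}$. To reach error $1/(32k)$, this method needs $\lceil\log_2(128k^2)\rceil$ contexts. Every value distillation algorithm needs more than $2^{k-1}$.

## 5 Related works

**Generalization in offline RL.** The closest work is Weltevrede et al. (2026), from which we take the distillation model and the parameters $\eta$ and $\delta$. It builds on Gerken & Kessel (2024) and Weltevrede et al. (2025), and treats a fixed symmetric training set, whereas we sample the contexts. Jin et al. (2021) bound suboptimality by the penalty along the optimal policy, and Wang et al. (2025) give zero-shot guarantees for pessimistic algorithms. In our setting the penalty costs nothing in the training contexts, and changes the exponent of generalization instead. Our separation is consistent with two empirical findings: regressing Q-values distills worse than matching policies (Rusu et al., 2016), and behavior cloning transfers better than offline RL (Mediratta et al., 2024).

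**Margins and separate fits.** Large action gaps are known to protect greedy policies from value errors (Farahmand, 2011). Du et al. (2020) prove exponential lower bounds under misspecified values, where the obstacle is exploration. Künzel et al. (2019) show that estimating two response functions separately can be slower than estimating their difference. Our lower bounds involve no exploration and place no accuracy requirement on the heads. The fast rates in Corollary 4 serve only as a comparison. Joshi et al. (2026) obtain $O(d/n)$ even with several optimal actions, when the demonstrated actions are chosen sequentially.

**Techniques.** That scalar scores cannot represent cyclic preferences is Condorcet's observation. It has been used in ranking (Cohen et al., 1999) and reward modeling (Liu et al., 2025). Refining a predictor until no simple test improves it follows Frieze & Kannan (1999) and Hébert-Johnson et al. (2018). Repeating this at growing complexity follows Alon et al. (2000). Lemma 1 below is a variant of the Occam bound (Blumer et al., 1987).

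## 6 Conclusion & limitations

We determined the minimax rate of value distillation from pessimistic targets, up to a logarithm. When orbits outnumber contexts, each additional margin's worth of pessimism multiplies the required number of contexts by $1/\epsilon$. Symmetric targets do not avoid this cost. It can be reduced by enforcing a symmetry with few orbits or by keeping the greedy value accurate, and avoided by extracting actions before generalizing.

The results are worst-case statements about distillation, and we report no experiments. Finite networks whose heads share trained features fall outside Definition 2. Some restriction of this kind is necessary, because an unrestricted joint learner can implement Corollary 4. Our regressor knows $\mathcal Q$, $\eta$ and $\delta$, and it is not computationally efficient. For $\eta/\delta$ much larger than $\log n$, our bounds give error of order at least $1/\log n$. We do not know whether a polylogarithmic ratio already forces constant error.

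## References

- N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.
- W. Cohen, R. Schapire, Y. Singer. Learning to order things. *JAIR*, 1999.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- A. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- J. Gerken, P. Kessel. Emergent equivariance in deep ensembles. *ICML*, 2024.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
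- Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. *ICLR*, 2026.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- R. Kirk, A. Zhang, E. Grefenstette, T. Rocktäschel. A survey of zero-shot generalisation in deep reinforcement learning. *JAIR*, 2023.
- A. Kumar, A. Zhou, G. Tucker, S. Levine. Conservative Q-learning for offline reinforcement learning. *NeurIPS*, 2020.
- S. Künzel, J. Sekhon, P. Bickel, B. Yu. Metalearners for estimating heterogeneous treatment effects using machine learning. *PNAS*, 2019.
- K. Liu, Q. Long, Z. Shi, W. Su, J. Xiao. Statistical impossibility and possibility of aligning LLMs with human preferences. arXiv:2503.10990, 2025.
- I. Mediratta, Q. You, M. Jiang, R. Raileanu. The generalization gap in offline reinforcement learning. *ICLR*, 2024.
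- A. Rusu et al. Policy distillation. *ICLR*, 2016.
- Z. Wang, C. Yang, J. Lui, D. Zhou. Provable zero-shot generalization in offline reinforcement learning. *ICML*, 2025.
- M. Weltevrede, M. Zanger, M. Spaan, W. Böhmer. How ensembles of distilled policies improve generalisation in reinforcement learning. *NeurIPS*, 2025.
- M. Weltevrede, M. Spaan, W. Böhmer. Generalization in offline RL: The structure is more important than the amount of pessimism. arXiv:2607.02288, 2026.

# Supplementary Materials

## A Proofs

An orbit is *sampled* if it contains a training state.

### A.1 Proof of Theorem 1(a)

**Lemma 1.** *Let $\mathscr E$ be a finite family of unions of orbits, fixed before sampling. Let $E\in\mathscr E$ be chosen in any way such that it always contains at most $h$ sampled orbits. Then the unsampled part of $E$ has expected mass at most $2(\ln|\mathscr E|+h+1)/n$.*

*Proof.* First fix $E\in\mathscr E$ and $\epsilon\in(0,1)$. Let $X_i$ count the orbits in $E$ met by $s_1,\dots,s_i$, and let $\mu_i$ be the mass of the rest of $E$. The sequence $\mu_i$ is nonincreasing. Given the past, $X_i=X_{i-1}+1$ with probability $\mu_{i-1}$, and otherwise $X_i=X_{i-1}$. Hence
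$$\mathbb E\big[2^{-X_i}\mathbf 1\{\mu_i>\epsilon\}\mid s_1,\dots,s_{i-1}\big]\le(1-\epsilon/2)\,2^{-X_{i-1}}\mathbf 1\{\mu_{i-1}>\epsilon\}.$$
It follows that $\Pr(\mu_n>\epsilon,\ X_n\le h)\le2^he^{-\epsilon n/2}$. By a union bound, the unsampled mass of the chosen set exceeds $\epsilon$ with probability at most $\min\{1,|\mathscr E|e^{h-\epsilon n/2}\}$. Integrating over $\epsilon$ proves the claim. ∎

**Parameters.** Put
$$\theta=\frac{\eta}{K+1},\qquad\tau=\delta-\theta>0,\qquad\lambda=n\mathcal R_K\le M,\qquad T=\Big\lfloor\frac{\eta M}{\tau\lambda}\Big\rfloor+1.$$

**Function classes.** Let $\mathcal F_0=\{Q(\cdot,a):Q\in\mathcal Q,\ a\in A\}$. A *cap of level $j$* is a function of the form
$$t(s)=\begin{cases}\max_{b\in A^Q(s)}f_b(s)-\delta,&a\notin A^Q(s),\\+\infty,&a\in A^Q(s),\end{cases}\tag{3}$$
where $Q\in\mathcal Q$, $a\in A$, and $f_b\in\mathcal F_j$ for each $b\in A$. Let $\mathcal F_{j+1}$ consist of the pointwise minima of one member of $\mathcal F_0$ and at most $T$ caps of level $j$. These classes do not depend on the data, and their members are real-valued and $B$-invariant.

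Put $d_j=(d+\ln|A|)\big((|A|+3)T\big)^j$. We claim that $\ln|\mathcal F_j|\le d_j$. This is clear for $j=0$. If it holds for $j$, there are at most $e^{(|A|+1)d_j}$ caps of level $j$. Therefore
$$\ln|\mathcal F_{j+1}|\le d_0+T\ln\big(1+e^{(|A|+1)d_j}\big)\le d_{j+1}.$$

**The algorithm.** Let $X$ contain the first training state of each sampled orbit, so that $|X|\le M$. A head with targets $y$ on $X$ proceeds as follows.

1. Choose $U_0\in\mathcal F_0$ with $y\le U_0\le y+\eta$ on $X$. One exists by (1).
2. For $j=0,\dots,K-1$, initialize $U_{j+1}=U_0$. While some cap $t$ of level $j$ satisfies $t\ge y$ on all of $X$, and $t\le U_{j+1}-\tau$ on at least $\lambda$ points of $X$, replace $U_{j+1}$ by $\min(U_{j+1},t)$.
3. On a sampled orbit, output the target of its representative in $X$. Elsewhere, output
$$\tilde q=\max_{0\le j\le K}\,(U_j+j\theta).$$

Every envelope stays at least $y$ on $X$. The sum $\sum_{x\in X}(U_{j+1}(x)-y(x))$ starts at no more than $\eta M$, and each update lowers it by at least $\tau\lambda$. So each loop makes at most $T$ updates, and $U_j\in\mathcal F_j$ for all $j$.

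**Few errors on $X$.** Let $y^a$, $U_j^a$ and $\tilde q_a$ belong to head $a$. Fix $a$ and $j<K$, and consider the cap (3) with $Q=Q^*$ and $f_b=U_j^b$. It is at least $y^a$ on $X$, by (2) and $U_j^b\ge y^b$. The loop of head $a$ has stopped. So at all but fewer than $\lambda$ of the points $x\in X$ where $a$ is suboptimal,
$$U_{j+1}^a(x)+\theta<\max_{b\in A_{opt}(x)}U_j^b(x).\tag{4}$$

Discard the exceptional points for all $a$ and $j$. There are at most $h=|A|K\lambda$ of them. Let $x$ be a remaining point, let $a\notin A_{opt}(x)$, and put $v=\max_{b\in A_{opt}(x)}\tilde q_b(x)$. By (4), $U_j^a(x)+j\theta<v$ for $1\le j\le K$. For $j=0$, step 1 and (2) give
$$U_0^a(x)\le y^a(x)+\eta\le\max_{b\in A_{opt}(x)}U_K^b(x)-\delta+(K+1)\theta<v,$$
because $\theta<\delta$. Thus $\tilde q_a(x)<v$. The error set $E$ of $\tilde q$ therefore contains at most $h$ sampled orbits.

**Generalization.** For fixed $Q^*$, the set $E$ is determined by the functions $U_j^a$. It lies in a fixed family $\mathscr E$ with
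$$\ln|\mathscr E|\le|A|\sum_{j\le K}d_j\le2|A|d_K.$$
The output $q$ makes no error on sampled orbits, by (2) and the invariance of $Q^*$. Lemma 1 now gives
$$\mathbb E\operatorname{err}(q)\le\frac2n\big(2|A|d_K+|A|K\lambda+1\big).$$
Finally, $T\le(1+\eta/\tau)M/\lambda$ and $d(M/\lambda)^K=\lambda\ge1$. Since $\eta/\tau$ depends only on $\eta/\delta$, the right-hand side is at most $C\lambda/n=C\mathcal R_K$. ∎

### A.2 Proof of Theorem 1(b)

Rescale so that $\delta=1$, and hence $K\le\eta$. All instances are one-step CMDPs with reward $Q^*$. We draw $Q^*$ and a rule for forming the targets at random, independently of the sample and the seed. A lower bound on the average error then also holds for some fixed draw.

**States and tables.** Put
$$D=\Big\lfloor\frac d{2\ln n}\Big\rfloor,\qquad m=\Big\lfloor\Big(\frac{M-1}D\Big)^{1/(K+1)}\Big\rfloor.$$
The assumptions give $1\le D\le M-1$, so $m\ge1$. Identify $Z=[D]\times[m]^{K+1}$ with a set of distinct orbits, and write $z=(z_0,z_1,\dots,z_{K+1})$. Since $|Z|\le M-1$, we can let $\rho$ put mass $1/(2n)$ on each orbit of $Z$ and the remainder on one further orbit. All values and targets below are functions of the orbit, so they are symmetric.

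For $j\in\{1,2\}$ and $r\in[K]$, a *$(j,r)$-table* is a function $\phi:Z\to\{0,1\}$ that depends only on $z_0$, $z_j$ and $z_3,\dots,z_{r+1}$. Its *target* is $K\phi+K-r$. In particular, a $(j,1)$-table depends only on $(z_0,z_j)$, and a $(3-j,K)$-table is an arbitrary Boolean function of all coordinates except $z_j$.

**Instances.** Each instance has an *active region* in $Z$. Action 4 has value and target $-1$ in the active region and $2K$ elsewhere. Every value and target not otherwise specified is $-1$. This includes those of all other actions outside $Z$.

Draw $\sigma\in[m]^D$ uniformly, and independently choose one of the following types uniformly. All uniform tables are drawn independently of these choices and of each other.

*Type I$(j,r,a,a')$*, for $j\in\{1,2\}$, $2\le r\le K$ and distinct $a,a'\in\{1,2,3\}$. The active region is $R=\{z:z_{r+1}=\sigma_{z_0}\}$. Draw a uniform $(j,r)$-table $\phi$. Let $\phi'$ be the $(j,r-1)$-table that agrees with it on $R$. On $Z$:

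- Action $a$ has value $2K-r$ and the target of $\phi$.
- Action $a'$ has value $2K-r+1$ and the target of $\phi'$.

*Type II$(j,a)$*, for $j\in\{1,2\}$ and $a\in\{1,2,3\}$. Let $a',a''$ be the other two actions in $\{1,2,3\}$, and let $R=\{z:z_j=\sigma_{z_0}\}$. Draw a uniform $(j,1)$-table $\psi$ and a uniform $(3-j,K)$-table $\phi'$. The $(3-j,K)$-tables correspond bijectively to Boolean functions on $R$. Let $\phi''$ be the one that equals $1-\phi'$ on the sampled orbits of $R$ and $\phi'$ on the unsampled ones. The active region is $R_0=R\cap\{\psi=0\}$. On $Z$:

- Action $a$ has the target of $\psi$. Its value is $K-1$ on $R_0$ and $2K-1$ elsewhere.
- Actions $a'$ and $a''$ have value $K$ and the targets of $\phi'$ and $\phi''$.

**Validity.** In every case $Q^*-\hat Q\in\{0,K\}$, which gives (1). For (2), there are three cases.

- Outside the active region, action 4 has target $2K$, and all other values and targets are at most $2K-1$.
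- In the active region of type I, only $a'$ is optimal. Its target exceeds that of $a$ by one, and the remaining targets by more.
- In the active region of type II, the optimal actions are $a'$ and $a''$. On a sampled orbit one of them has target $K$, while $a$ has target $K-1$.

There are at most $12K$ types. Given the type, $Q^*$ is determined by the active region, for which there are at most $(m+1)^D\le n^D$ choices. The class of all these $Q^*$ therefore has $\ln|\mathcal Q|\le\ln(12K)+D\ln n\le d$.

**The cycle.** Fix the sample, the seed, and a test state $x$ in an unsampled orbit of $Z$. For each type, define the event
$$F=\begin{cases}\{x\in R,\ \phi(x)=0\}&\text{in type I},\\ \{x\in R,\ \psi(x)=\phi'(x)=0\}&\text{in type II}.\end{cases}$$
Given the type, $F$ has probability at least $1/(4m)$. Conditionally on $F$, the state $x$ is in the active region, and each table of the instance is uniform among the tables of its kind that vanish at $x$. For $\phi''$, this holds because $x$ is unsampled.

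For each type, consider the probability of an error at $x$ given $F$. Let $e_{\rm I}$ and $e_{\rm II}$ be the sums of these probabilities over the types of each kind. We show that
$$e_{\rm I}+e_{\rm II}\ge1/8.\tag{5}$$

Let $Y(a,j,r)$ be the output of head $a$ at $x$ when it receives the target of a uniform $(j,r)$-table that vanishes at $x$. By Definition 2, its law does not depend on the other heads' targets. Let $u$ be the smallest number such that $\Pr(Y(a,j,1)>u)\le1/4$ for all six pairs $(a,j)$. These variables take finitely many values, so $u$ exists, and some pair $(a_0,j_0)$ satisfies
$$\Pr(Y(a_0,j_0,1)\ge u)\ge1/4.$$

In type I$(j,r,a,a')$, avoiding an error on $F$ requires $q_a(x)<q_{a'}(x)$. Hence $\Pr(Y(a,j,r)>u)$ is at most $\Pr(Y(a',j,r-1)>u)$ plus the conditional error probability of that type. Applying this for $r=K,\dots,2$ gives, for all $a$ and $j$,
$$\Pr(Y(a,j,K)>u)\le1/4+e_{\rm I}.\tag{6}$$

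Now take type II$(j_0,a_0)$ and condition on $F$. The table $\psi$ is independent of $(\phi',\phi'')$, so $q_{a_0}(x)$ is independent of $(q_{a'}(x),q_{a''}(x))$. An error occurs whenever $q_{a_0}(x)\ge u\ge\max\{q_{a'}(x),q_{a''}(x)\}$. By (6) and a union bound,
$$e_{\rm II}\ge\tfrac14\big(1-2(\tfrac14+e_{\rm I})\big)=\tfrac18-\tfrac12e_{\rm I}.$$
This proves (5).

**Conclusion.** Averaging over the types, the probability of an error at $x$ is at least $\frac1{12K}\cdot\frac1{4m}\cdot\frac18$. Each orbit of $Z$ is unsampled with probability at least $1/2$. Therefore
$$\mathbb E\operatorname{err}(q)\ge\frac{|Z|}{4n}\cdot\frac1{384Km}=\frac{Dm^K}{1536\,Kn}.$$
The theorem follows from $m\ge\frac12\big((M-1)/D\big)^{1/(K+1)}$, $M-1\ge M/2$ and $D\ge d/(4\ln n)$. ∎

### A.3 Proof of Theorem 2

Rescale so that $\delta=1$. Identify $Z=[m]^k$ with a set of distinct orbits, and let $\rho$ give them equal mass. An *$r$-table* is a function $Z\to\{0,1\}$ of the first $r$ coordinates. For $0\le i\le2k$, put
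$$r_i=\min(i,2k-i),\qquad a_i=1+(i\bmod2).$$

**Instances.** Draw a type $i\in\{0,\dots,2k-1\}$ uniformly, and put $j=\max(r_i,r_{i+1})$. Independently draw a uniform $\sigma\in[m]$ and a uniform $j$-table. Let $R=\{z\in Z:z_j=\sigma\}$, and form the $(j-1)$-table that agrees with the drawn table on $R$. Of these two tables, call the $r_i$-table $\phi$ and the $r_{i+1}$-table $\phi'$. Define the instance by:

| Action | Value $Q^*$ | Target $\hat Q$ on $Z$ |
|---|---|---|
| $a_i$ | $2k+i$ | $2k\phi+i$ |
| $a_{i+1}$ | $\eta+i+1$ | $2k\phi'+i+1$ |
| $3$ | $0$ on $R$, $3\eta$ elsewhere | equal to the value |

Since $2k\le\eta$, condition (1) holds. On $R$, action $a_{i+1}$ is optimal, with gap at least $\eta-2k+1$ and target margin at least one. Elsewhere action 3 is optimal, with gap and margin at least $\eta$. The targets do not depend on the sample. The value $Q^*$ is determined by $(i,\sigma)$, so $|\mathcal Q|\le2km$.

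**The cycle.** Fix the sample, the seed, and a test state in an unsampled orbit $x\in Z$. Put $v_i=1$ for $i<k$ and $v_i=0$ for $i\ge k$. In type $i$, the event $F_i=\{\sigma=x_j,\ \phi(x)=v_i\}$ has probability $1/(2m)$. Let $e_i$ be the probability of an error at the test state in type $i$, given $F_i$.

We couple these $2k$ conditional experiments. Draw a uniform $k$-table $\Phi$, and let $\Phi^v$ be $\Phi$ with its value at $x$ set to $v$. For $0\le i\le2k$, define
$$\phi_i(z)=\Phi^{v_i}(z_1,\dots,z_{r_i},x_{r_i+1},\dots,x_k).$$
Let $u_i$ be the output of head $a_i$ at the test state when it receives the targets $2k\phi_i+i$.

On the sample, $(\phi_i,\phi_{i+1})$ has the law of $(\phi,\phi')$ in type $i$ given $F_i$. For $i\ne k-1$, this is immediate from the definitions. For $i=k-1$, it holds because $\Phi^0$ and $\Phi^1$ agree on the sample. Hence $e_i\ge\Pr(u_i\ge u_{i+1})$.

Now $\phi_0\equiv1$ and $\phi_{2k}\equiv0$. The first and last targets are therefore both the constant $2k$, and both go to head 1. So $u_0=u_{2k}$, and there is always an index $i$ with $u_i\ge u_{i+1}$. This gives $\sum_ie_i\ge1$.

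Averaging over the types, the error probability at the test state is at least $1/(4km)$. Its orbit is unsampled with probability at least $1-n/m^k\ge1/2$. Some fixed instance therefore has expected error at least $1/(8km)$. ∎

### A.4 Proof of Theorem 3

Both parts modify the algorithm of Appendix A.1.

**(a)** Each head first raises any target below $-V-\eta-\delta$ to that value. This preserves $\hat Q\le Q^*$. It also preserves (2), because the greedy target is at least $-V-\eta$.

Add the constant $V$ to $\mathcal F_0$, which increases its log-size by at most one, and take $U_0=V$. Keep $\theta$ and $\tau$, put $\lambda=n\mathcal R_{K+1}$, and replace $\eta$ by $2V+\eta+\delta$ in the definition of $T$. Run step 2 for $j=0,\dots,K$, and use
$$\tilde q=\max_{1\le j\le K+1}(U_j+j\theta).$$

As before, (4) holds for each $a$ and each $1\le j\le K$, with fewer than $\lambda$ exceptions. This handles all terms of $\tilde q_a$ except the first. For the first term, use the cap of level 0 with $Q=Q^*$ and $f_b=Q^*(\cdot,b)$, which is at least $y^a$ on $X$. With fewer than $\lambda$ exceptions among the points where $a$ is suboptimal,
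$$U_1^a+\theta<\max_bQ^*(\cdot,b)\le\max_{b\in A_{opt}}y^b+\eta\le\max_{b\in A_{opt}}U_{K+1}^b+(K+1)\theta.$$
So $\tilde q$ errs on at most $|A|(K+1)\lambda$ points of $X$. The counting argument, now with $K+1$ levels, gives $\ln|\mathscr E|\le Cd(M/\lambda)^{K+1}=C\lambda$. Lemma 1 completes the proof.

**(b)** Put $r=\lceil K/2\rceil$, $\theta=\eta/(2r+1)<\delta$, $\tau=\delta-\theta$ and $\lambda=n\mathcal R_r$. Define $T$ and compute $U_0,\dots,U_r$ as in Appendix A.1.

We also build lower envelopes. Let $\mathcal F_0'=\mathcal F_0-\eta$. A *floor of level $j$* is specified by $Q\in\mathcal Q$, $b\in A$ and functions $f_a\in\mathcal F_j'$. It equals $\max_{a\ne b}f_a+\delta$ where $A^Q=\{b\}$, and $-\infty$ elsewhere. Let $\mathcal F_{j+1}'$ consist of the pointwise maxima of one member of $\mathcal F_0'$ and at most $T$ floors of level $j$.

Set $W_0=U_0-\eta$. For $j<r$, initialize $W_{j+1}=W_0$. While some floor $t$ of level $j$ satisfies $t\le y$ on $X$, and $t\ge W_{j+1}+\tau$ on at least $\lambda$ points of $X$, replace $W_{j+1}$ by $\max(W_{j+1},t)$. The earlier arguments give $W_j\le y$ on $X$, $W_j\in\mathcal F_j'$ and $\ln|\mathcal F_j'|\le d_j$.

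List $U_0,\dots,U_r,W_r,\dots,W_0$ as $H_0,\dots,H_{2r+1}$. We claim that at all but $2r|A|\lambda$ points of $X$, the optimal action $b$ and every $a\ne b$ satisfy
$$H_{i+1}^a+\theta<H_i^b\qquad\text{for }0\le i\le2r.\tag{7}$$

- For $i<r$, this is (4).
- For $i=r$, it follows from $W_r^a+\delta\le y^a+\delta\le y^b\le U_r^b$.
- For $i>r$, put $j=2r-i$. The floor with $Q=Q^*$ and $f_a=W_j^a$ is at most $y^b$ on $X$. The stopping rule therefore gives $W_j^a+\theta<W_{j+1}^b$, with fewer than $\lambda$ exceptions for each $b$ and $j$.

Since $H_{2r+1}+(2r+1)\theta=H_0$, we may define
$$\tilde q=\max_{0\le i\le2r}(H_i+i\theta)=\max_{1\le i\le2r+1}(H_i+i\theta).$$
Use the second expression for $a$ and the first for $b$. Then (7) gives $\tilde q_a<\tilde q_b$. So $\tilde q$ errs on at most $2r|A|\lambda$ points of $X$, and $\ln|\mathscr E|\le4|A|d_r\le C\lambda$. Lemma 1 gives $\mathbb E\operatorname{err}(q)\le C\mathcal R_r$. ∎
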